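# A Bad-GAN Theorem That Requires Only a Half-Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Yang, Yang, Cohen and Salakhutdinov showed that a discriminator trained against a complement generator classifies every high-density feature correctly. We ask 1) how much of their argument is needed, and 2) what their hypotheses force the discriminator to be. A four-sentence proof shows that each class region is exactly the part of the ambient convex set on which its logit is positive. Their theorem follows immediately, with no estimate and no bound on the weights. We also make explicit two conditions that the original proof uses, and show by example that the theorem fails without them.

## 1 Introduction

A generative adversarial network (GAN) becomes a semi-supervised classifier when its discriminator is given $K$ outputs for the true classes and one for generated data [6]. Dai et al. [2] explained the success of this method through the *complement generator*, whose samples fill the space around the high-density class regions. Their main theorem [2, Proposition 2] says that with such a generator, one label per class is enough to classify all of these regions correctly.

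The original proof has three stages. A lemma bounds the logits on the complement by the product of a weight norm and a covering radius. A corollary sends the radius to zero. The proposition then supposes that a point is misclassified, selects the strongest competing class, and derives a contradiction at an interpolated point.

In this note, we never compare two logits at an unlabeled point. We take one logit at a time and identify the set on which it is positive. This set is relatively open, so it avoids the complement. It is convex, so it stays within one class. It contains a labeled point, which tells us the class. The argument replaces all three stages and gives a stronger conclusion.

## 2 Related Work

The setting and the theorem are due to Dai et al. [2]. So is the geometric fact behind both proofs: a logit that is positive at two points cannot be nonpositive between them. Our openness step is a qualitative form of their Lemma 1. Their appendix also notes, for a different purpose, that the set where all true-class logits are negative is convex.

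The closest later work is by Liu and Xiang [4]. They replace the complement generator by the assumption that suitable segments contain generated features, and they describe their proof as similar to that of [2]. They explicitly assume a positive largest logit on the whole data manifold, as we do on the class regions. Ding et al. [3] prove a perfect-classification theorem in a different model, based on graph Laplacian regularization.

Outside the GAN literature, the convexity of linear decision regions is textbook material [1, Section 4.1.2]. Spreading one label over a connected high-density set is the familiar cluster assumption (see [5]). Our proofs do not invoke any result from these works.

## 3 Theoretical Analysis

We identify each sample with its feature vector $f\in\mathbb R^d$. The discriminator gives class $k\le K$ the logit $w_k^\top f$, and the fake class has $w_{K+1}=0$. We write $\mathcal U$ and $\mathcal G$ for the sets of unlabeled and generated features.

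### 3.1 Complement Generator

Let $p_k$ be the feature density of class $k$, and let $F_k=\{f:p_k(f)>\epsilon_k\}$ be its *class region*. The class regions are disjoint and lie in a convex set $\mathcal B$. Each $F_k$ contains a feature $a_k$ labeled $k$. A complement generator has support
$$F_G=\mathcal B\setminus\bigcup_{k=1}^K F_k .$$
As in [2], generated data are *unlimited*: every point of $F_G$ has points of $\mathcal G$ arbitrarily close to it. (Section 6.2 covers weights that change as $\mathcal G$ grows.) The regions have a *margin*: every segment joining two different class regions contains a point of $F_G$.

**Assumption 1. Convergence conditions.**

1. For each $k\le K$, the largest true-class logit at $a_k$ is $w_k^\top a_k$.
2. If $g\in\mathcal G$, then $w_k^\top g<0$ for all $k\le K$.
3. If $f$ lies in a class region, then $\max_{k\le K}w_k^\top f>0$.

These are the hypotheses as the proof in [2] uses them. In two places, the printed wording there is weaker than its use.

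- The printed margin condition asks only for a point between $f_j\in F_j$ and $f_k\in F_k$ that lies outside $F_j\cup F_k$. The proof takes this point to be in $F_G$. The two conditions agree when $K=2$ or the densities are continuous (Section 6.1).
- Condition (3) is printed for $f\in\mathcal U$. The proof applies it to an arbitrary point of $F_k$. Section 3.3 treats the printed version.

Section 4 shows that either weaker wording, taken literally and with no further assumption, makes the theorem false.

### 3.2 Correct Decision Boundaries

Define
$$P_k=\{f\in\mathcal B: w_k^\top f>0\}.$$

**Proposition 1.** *In the setting of Section 3.1, $P_k=F_k$ for every $k\le K$. In particular, for every $f\in F_k$ and every $j\ne k$,*
$$w_k^\top f>0\ge w_j^\top f .$$

*Proof.* The half-space $\{f:w_k^\top f>0\}$ is open and, by (2), contains no point of $\mathcal G$, so it contains no point of $F_G$. Thus $P_k$ is a convex subset of $\mathcal B$ that avoids $F_G$, and by the margin it lies in a single class region. That region is $F_k$, because $a_k\in P_k$ by (1) and (3). Conversely, (3) puts each point of $F_k$ in some $P_j\subseteq F_j$, and disjointness gives $j=k$. $\square$

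The inequality $w_k^\top f>w_j^\top f$ is Proposition 2 of [2]. The identity $P_k=F_k$ also shows how demanding the hypotheses are, since every class region must be a piece of $\mathcal B$ cut off by one hyperplane. Liu and Xiang [4] remark that [2] implicitly treats the class regions as connected. Under the hypotheses above, connectedness and even convexity are consequences.

### 3.3 The Role of Unlabeled Data

The inclusion $P_k\subseteq F_k$ used condition (3) only at $a_k$. Labeled and generated data therefore already suppress the wrong classes, and unlabeled data serve only to raise the right one. This gives a version of the theorem in which (3) is imposed only on training points.

**Corollary 1.** *Assume condition (3) only on $\mathcal U\cup\{a_1,\dots,a_K\}$, and keep the other hypotheses. Let $f\in F_k$ lie in the closure of $\mathcal U$, or in the closed convex hull of $\mathcal U\cap F_k$. Then $w_k^\top f\ge 0>w_j^\top f$ for all $j\le K$ with $j\ne k$.*

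The proof is in Section 6.3. In particular, if unlabeled data are unlimited in the same sense as generated data, every point of every class region is classified correctly.

## 4 Case Study on Synthetic Data

Two explicit examples show why the hypotheses need the reading given in Section 3.1. In both, $p_k$ is the normalized indicator function of $F_k$, and $\epsilon_k=0$.

**Finitely many unlabeled points.** Let $\mathcal B$ be the trapezoid $\{(st,s):|t|<3,\ 1<s<2\}$. Take $w_1=(1,-2)$ and $w_2=(-1,-2)$, so that the logits are $s(t-2)$ and $s(-t-2)$. Within $\mathcal B$, put $F_1=\{t>-1\}$ and $F_2=\{t<-2\}$. Let $\mathcal G$ be a countable dense subset of $\{-2<t<-1\}$, and place all labeled and unlabeled points at $t=\pm5/2$.

The margin and conditions (1) and (2) hold, and (3) holds at every labeled and unlabeled point. Yet class 2 has the larger logit on $\{-1<t<0\}\subset F_1$. So condition (3) on a finite sample is not enough.

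If instead $F_1=\{t>2\}$ and $\mathcal G$ is dense in $\{|t|<2\}$, every hypothesis of Proposition 1 holds. The proposition is therefore not vacuous.

**A gap filled by a third class.** Let $K=3$ and $\mathcal B=(0,1)^3$, with logits $w_k^\top v=v_k-2\sum_{i\ne k}v_i$. The sets $P_1,P_2,P_3$ are nonempty, disjoint, open and convex. Put $c(v)=1$ if $v_1\in\mathbb Q$, $c(v)=2$ if $v_1\in\sqrt2+\mathbb Q$, and $c(v)=0$ otherwise. Define the class regions by assigning $v\in P_i$ to class $i+c(v)$ modulo 3. Choose $a_k\in P_k$ with $c(a_k)=0$.

The points with three negative logits are dense in $F_G$, as one sees by moving toward the center of the cube. Let $\mathcal G$ be a countable dense set of such points. Assumption 1 then holds.

The printed margin condition holds too. Take two points of different classes. If they lie in different sets $P_i$, the segment between them leaves $P_1\cup P_2\cup P_3$ by connectedness. If they lie in the same $P_i$, their first coordinates differ. All three values of $c$ then occur between them, so the segment meets the third class.

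Nevertheless, every point of a class region with $c(v)\ne0$ is misclassified. The example is pathological, and Section 6.1 shows that mild regularity excludes it.

## 5 Conclusions

The complement generator theorem follows from the openness and convexity of a half-space. Arguing with this set directly removes the auxiliary estimate, the weight bound and the choice of a competing class. It also identifies the class regions exactly.

## 6 Appendix

This appendix treats other readings of the hypotheses in [2]. The proof of Proposition 1 does not depend on it.

### 6.1 On the Margin Assumption

When $K=2$, a point of $\mathcal B$ outside $F_1\cup F_2$ belongs to $F_G$, so the printed margin condition is the same as ours.

For general $K$, suppose that the disjoint class regions are all open (as they are for continuous densities), all closed, or at positive distance from one another. In each case, the regions partition any segment in $\mathcal B\setminus F_G$ into finitely many relatively open sets. A segment is connected, so it lies in one region. Our margin condition therefore holds automatically.

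### 6.2 On Unlimited Generated Data

The limit $|\mathcal G|\to\infty$ in [2] can also be read as allowing the weights to change. Suppose that $w^{(n)}$ satisfies (2) on a finite set $\mathcal G_n$, and that each $g\in F_G$ is a limit of points $g_n\in\mathcal G_n$. Let $w$ be any subsequential limit of $w^{(n)}$, which exists under the weight bound of [2]. Along that subsequence,
$$w_k^\top g=\lim_n\,(w_k^{(n)})^\top g_n\le0 .$$
This is the conclusion of the first sentence of our proof, and the other three sentences are unchanged. As in the proof in [2], conditions (1) and (3) are applied to the limiting weights.

### 6.3 Proof of Corollary 1

*Proof.* The first three sentences of the proof of Proposition 1 still give $P_j\subseteq F_j$ for every $j\le K$. Let $f$ be any point of $F_k$, and let $j\ne k$. If $w_j^\top f\ge0$, then the segment from $f$ to $a_j$ lies in $\{f\}\cup P_j$ and so avoids $F_G$, contrary to the margin. Hence $w_j^\top f<0$ throughout $F_k$.

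On the closure of $\mathcal U$, continuity gives $\max_{i\le K}w_i^\top f\ge0$. For $f\in F_k$, only $i=k$ can attain this maximum, so $w_k^\top f\ge0$. In particular, the closed half-space $\{f:w_k^\top f\ge0\}$ contains $\mathcal U\cap F_k$, and therefore contains its closed convex hull. $\square$
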